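# Global Convergence of Inexact Alternating Optimization for $\ell_p$ Phase Retrieval: A Threshold at $p=4/3$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qian, Fu, Sidiropoulos, Huang and Xie proposed two algorithms, AltIRLS and AltGD, that fit an $\epsilon$-smoothed $\ell_p$ cost to magnitude measurements. They proved that the iterates approach the set of KKT points. This paper studies when the iterates reach the signal, and shows that for complex Gaussian measurements the answer changes at $p=4/3$. For $p>4/3$, both algorithms converge from almost every starting point to a signal of length $N$, given $C_pN$ measurements, however small $\epsilon$ is. The guarantee is stable under heavy-tailed noise. For $p<4/3$, no such constant exists: at every large oversampling ratio, a small $\epsilon$ creates spurious local minima that trap both algorithms. For $1\le p<4/3$, the required oversampling ratio is $\epsilon^{-(2-p)/2}$ up to logarithmic factors.

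## I. Introduction

*Phase retrieval* is the problem of estimating $x_\star\in\mathbb C^N$ from the moduli of linear measurements. Given $A=[a_1\ \cdots\ a_M]^H\in\mathbb C^{M\times N}$, one observes $|Ax_\star|+n$. For impulsive noise $n$, Qian et al. [1] proposed the estimator

$$\min_{x,\ |u|=\mathbf 1}\ \sum_{m=1}^M\big(|y_mu_m-a_m^Hx|^2+\epsilon\big)^{p/2},\qquad 0<p<2,\ \epsilon>0. \tag{1}$$

Since the sign of $y_m$ can be absorbed into $u_m$, we take $y=\big||Ax_\star|+n\big|$. The main theorem of [1] states that, if $A$ has full column rank, inexact alternating optimization of (1) converges to the set of Karush–Kuhn–Tucker (KKT) points. That set may contain saddles and poor local minima, so the theorem does not imply recovery.

Recovery guarantees are known for other robust methods, including median truncation [2], prox-linear iterations [3], [4] and alternating least absolute deviations [5]. These require an initial point near the signal. Guarantees without initialization usually rest on the absence of spurious local minima. This property holds for the quartic loss [6], for smoothed amplitude losses with $M=O(N)$ [7], and for an overparametrized least-squares amplitude loss [8].

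The closest work on robust losses concerns real intensity measurements and $p=1$. Davis, Drusvyatskiy and Paquette [9] located the stationary points of the $\ell_1$ loss. Zheng and Xue [10] proved that a smoothed version has a benign landscape in the noiseless case. Wang, Díaz and Jiang [11] showed that, without smoothing, the benign population landscape does not transfer to the empirical loss. These results do not cover (1). Nor do they say which exponents allow the smoothing to vanish at no cost in measurements. That question matters because [1] suggests $\epsilon\le10^{-6}$.

**Contributions:** We first show that the algorithms converge to a single point, which for almost every start is a second-order stationary point. We then prove two results for complex Gaussian $A$.

* For $p>4/3$ and $M\ge C_pN$, every second-order stationary point is within the noise level of $x_\star$. The constants do not depend on $\epsilon$.
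* For every $p<4/3$ this statement is false. For $1\le p<4/3$, we determine the dependence of $M/N$ on $\epsilon$ up to logarithms.

To our knowledge, both sides of this threshold are new. Uniform convergence of Hessians [12] does not give the first result, because about $2N$ residuals can vanish together and produce curvature that is unbounded as $\epsilon\to0$. We instead count local minima by a first-moment argument of Kac–Rice type, a method developed for smooth empirical risks in [13]–[15]. The new step is a bound on the probability that a few rows of high curvature block a descent direction. The second result combines a second-moment estimate with concentration, a device that goes back to Frieze [16].

**Notation:** Superscripts $*$, $T$ and $H$ denote conjugate, transpose and conjugate transpose, $\odot$ is the entrywise product, and $j=\sqrt{-1}$. Scalar functions act entrywise. We treat $\mathbb C^N$ as $\mathbb R^{2N}$ with $\langle a,b\rangle=\operatorname{Re}a^Hb$, and write $Q[h]=\langle h,Qh\rangle$. The rows of $A$ indexed by $S$ form $A_S$. We put $\alpha=M/N$ and $\operatorname{dist}(x,x')=\min_\vartheta\|x-e^{j\vartheta}x'\|$. Outside Appendix A, the positive constants $c,C$ depend only on $p$ and may change between occurrences. The symbol $\tilde O(X)$ denotes a quantity at most $CX\log^C\alpha$.

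## II. The Algorithms

### A. AltIRLS and AltGD

Define

$$w(r)=\Big(\frac{r^2+\epsilon}{1+\epsilon}\Big)^{p/2-1},\qquad \psi(r)=rw(r),\qquad \rho(r)=\int_0^r\psi .$$

For a given $x$, let $z=Ax$, $r=|z|-y$ and $u=e^{j\angle z}$, where $u_m$ is any unit number if $z_m=0$. Minimizing (1) over $u$ leaves, up to an increasing affine map,

$$f(x)=\sum_m\rho(r_m),\qquad \nabla f(x)=A^H(\psi(r)\odot u).$$

The function $f$ is analytic on $U=\{x: z_m\ne0\text{ for all }m\}$. Outside $U$, the last formula defines $\nabla f$ for the chosen $u$. On $U$,

$$\nabla^2f(x)[h]=\sum_{i=1}^{2M}\gamma_i\,\ell_i(h)^2, \tag{2}$$

where

$$\gamma_m=\psi'(r_m),\quad \ell_m(h)=\operatorname{Re}(u_m^*a_m^Hh),\qquad \gamma_{M+m}=\frac{\psi(r_m)}{|z_m|},\quad \ell_{M+m}(h)=\operatorname{Im}(u_m^*a_m^Hh).$$

With $W=\operatorname{diag}w(r)$, both algorithms of [1] iterate the map

$$\mathcal T(x)=x-P(x)^{-1}\nabla f(x).$$

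AltIRLS has $P=A^HWA$. For AltGD we take $P=\operatorname{trace}(A^HWA)\,I$, which meets the step-size condition of [1], and use no extrapolation. In both cases, concavity of $\rho(\sqrt{\cdot})$ gives the majorization used in [1]:

$$f(x+h)\le f(x)+\langle\nabla f(x),h\rangle+\tfrac12P(x)[h]. \tag{3}$$

### B. Convergence

Call $x$ *stationary* if $\nabla f(x)=0$ for some admissible $u$. Then $(x,u)$ is a KKT point of (1). Call $x$ a *second-order point* if, in addition, $x\in U$ and $\nabla^2f(x)\succeq0$.

**Proposition II.1.** *Let $0<p<2$, $\epsilon>0$ and $y\ge0$, and let $A$ have full column rank. Both algorithms have the following properties.*

*(a) From every starting point, the iterates converge to a single stationary point.*

*(b) If all $y_m>0$ and any $N$ rows of $A$ are linearly independent, then the limit is a second-order point for Lebesgue-almost every starting point.*

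*Proof:* See Appendix A. ∎

Part (a) applies the standard Łojasiewicz argument [17]. Part (b) follows the stable-manifold approach of [18], with an additional argument for limits at which $\mathcal T$ is discontinuous.

## III. Sample Complexity Analysis

From now on, $A$ has independent $\mathcal{CN}(0,1)$ entries, and $x_\star$ and $n$ are fixed. Noise independent of $A$ is covered by conditioning. We normalize $\|x_\star\|=1$; the general case follows on replacing $\epsilon$ by $\epsilon/\|x_\star\|^2$ and $n$ by $n/\|x_\star\|$. For $p\ge1$, define the noise level $\nu\ge0$ and the largest curvature $\kappa$ by

$$\psi(\nu)^2=\frac1M\sum_m\psi(n_m)^2,\qquad \kappa=w(0)=(1+1/\epsilon)^{1-p/2}.$$

**Proposition III.1.** *Let $1\le p<2$, $\epsilon>0$ and $\psi(\nu)\le c$. Assume that either*

*(a) $p>4/3$ and $M\ge CN$, or*

*(b) $M\ge C\kappa\log^C(e\kappa)\,N$.*

*Then, with probability at least $1-Ce^{-cN}$, every second-order point $x$ satisfies*

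$$\operatorname{dist}(x,x_\star)\le C\nu .$$

*Consequently, from almost every starting point, AltIRLS and AltGD converge to a point with this accuracy. If $n=0$, they converge to $x_\star$ up to a global phase.*

*Proof:* See Appendix B. ∎

For $\epsilon\le1$ we have $|\psi(r)|\le\sqrt2|r|^{p-1}$. The noise condition therefore holds when the average of $|n_m|^{2p-2}$ is small. For $4/3<p<3/2$ this exponent is below one, so case (a) admits Cauchy noise of small constant scale.

The next result shows that the number $4/3$ cannot be lowered.

**Proposition III.2.** *Let $0<p<4/3$ and $n=0$. There are $c_0,C>0$, depending only on $p$, with the following property. Fix $\alpha\ge C$ and $0<\epsilon\le s^2$, where*

$$s=(c_0/\alpha)^{1/(2-p)}\ \text{ if }p\ge1,\qquad s=\alpha^{-5/(1-p)}\ \text{ if }p<1.$$

*Let $N\to\infty$ with $M=\alpha N$. With probability tending to one, $f$ has a local minimizer $x$ with $\operatorname{dist}(x,x_\star)\ge1/2$. Moreover, there is a nonempty open set of starting points from which all iterates of either algorithm stay at distance at least $1/2$ from $x_\star$.*

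*Proof:* See Appendix C. ∎

Thus, for $1\le p<4/3$, small $\epsilon$ and large $N$, global convergence fails for $C\le\alpha\le c\kappa$ and holds for $\alpha\ge C\kappa\log^C(e\kappa)$.

**Remark III.1.** The following heuristic, which is not used in the proofs, explains the exponent. About $2N$ residuals of size $s$ supply curvature $Ns^{p-2}$. This offsets the negative curvature of a saddle, which has order $M$, when $s\approx\alpha^{-1/(2-p)}$. There are about $\alpha^{2N}$ ways to select these residuals. A selection yields a minimum if the remaining gradient, typically of size $\sqrt{MN}$, falls below $Ns^{p-1}$. The expected number of minima is therefore about $(\alpha^{1/2}s^{p-1})^{2N}$, which is large exactly when $p<4/3$.

## IV. Conclusion

For complex Gaussian measurements, AltIRLS and AltGD recover the signal from almost every start with $O(N)$ measurements, uniformly in the smoothing, if $p>4/3$. They do not if $p<4/3$. The endpoint $p=4/3$ is covered only by Proposition III.1(b), and its uniform behavior remains open. The results do not bound the number of iterations, and they do not cover noise chosen after seeing $A$.

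## Appendix A: Proof of Proposition II.1

Constants in this appendix may depend on all the data.

*Part (a).* Write $\Delta_k=x^{(k+1)}-x^{(k)}$. By (3), $f$ does not increase along the iterates. Since $f$ is coercive, they are bounded, and $cI\preceq P\preceq CI$ along them. Put $f_\infty=\lim f(x^{(k)})$ and $e_k=f(x^{(k)})-f_\infty$. Then

$$e_k-e_{k+1}\ge c\|\Delta_k\|^2 .$$

The function $G(x,u)=\sum_m\rho(|y_mu_m-a_m^Hx|)$ is real analytic on the product of $\mathbb C^N$ and the torus. At $(x^{(k)},u^{(k)})$ it equals $f(x^{(k)})$, its $u$-gradient vanishes, and its $x$-gradient is $-P\Delta_k$.

The Łojasiewicz inequality gives $\theta\in(0,1)$ such that $|G-f_\infty|^\theta\le C\|\nabla G\|$ near the compact set of cluster points. Hence $e_k^\theta\le C\|\Delta_k\|$ for large $k$. If some $e_k=0$, the iteration has stopped. Otherwise,

$$\|\Delta_k\|\le Ce_k^{-\theta}(e_k-e_{k+1})\le C(e_k^{1-\theta}-e_{k+1}^{1-\theta}).$$

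The steps are summable, so $x^{(k)}$ converges. Any cluster point of $u^{(k)}$ shows that the limit is stationary.

*Part (b).* If $x\ne0$, then $\langle x,P\mathcal T(x)\rangle\ge\sum_mw(r_m)y_m|z_m|>0$, so $\mathcal T(x)\neq0$. Near the origin, $\langle\nabla f(x),x\rangle\le-c\|x\|$, so the steps there are bounded below. Thus a nonzero start has a nonzero limit.

A limit with $r=0$ is a global minimizer in $U$, hence a second-order point. It remains to consider stationary pairs $(\bar x,\bar u)$ with $\bar x\ne0$ and $\bar r\ne0$. If there are none, we are done.

Fix such a pair. Since $A^H(\psi(\bar r)\odot\bar u)=0$, more than $N$ entries of $\bar r$ are nonzero, and the corresponding rows span $\mathbb C^N$. On $U$, (2) gives

$$(P-\nabla^2f)[h]\ge\sum_m\Big[(w-\psi')(r_m)\,\ell_m(h)^2+\frac{w(r_m)y_m}{|z_m|}\,\ell_{M+m}(h)^2\Big]. \tag{4}$$

Here $(w-\psi')(r)=-rw'(r)$ is positive for $r\ne0$. Hence $P-\nabla^2f\succeq cI$ on $U$ near $\bar x$. Because $P$ is locally Lipschitz,

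$$P\,D\mathcal T(x)=P-\nabla^2f(x)+O(\|\mathcal T(x)-x\|).$$

For small $\tau$, it follows that $D\mathcal T$ is invertible on

$$\mathcal O_\tau=\{x\in U:\ \|x-\bar x\|<\tau,\ \|\mathcal T(x)-x\|<\tau\}.$$

If $\bar x\notin U$, one coefficient in (4) diverges, so $\inf_{\mathcal O_\tau}|\det D\mathcal T|\to\infty$ as $\tau\to0$.

The set $\mathcal O_\tau$ is nonempty. Indeed, fewer than $N$ rows have $\bar z_m=0$, so we can choose $h$ with $a_m^Hh=\bar u_m$ on these rows. Then $\bar x+th\in U$ and $\nabla f(\bar x+th)\to0$ as $t\downarrow0$.

The analytic function $\det D\mathcal T$ is therefore not identically zero on the connected set $U$, and its zero set is null. Consequently, preimages in $U$ of null sets are null, and almost every orbit stays in $U$.

Suppose that $\bar x$ is not a second-order point. Let $X$ be the set of points whose whole orbit lies in $\mathcal O_\tau$. We claim that $X$ is null for small $\tau$.

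* If $\bar x\in U$, then $D\mathcal T(\bar x)=I-P^{-1}\nabla^2f$ is invertible and has an eigenvalue above one. By the center-stable manifold theorem [19, Thm. III.7], the orbits that remain near such a fixed point lie in a submanifold of positive codimension.
* If $\bar x\notin U$, we use that $\mathcal T|_U$ is definable in the real exponential field, which is o-minimal [20]. Hence the number of connected components of its fibers is bounded by some $L$ [21]. Since $\mathcal T(X)\subset X$, the area formula gives $\int_X|\det D\mathcal T|\le L\operatorname{vol}(X)$. For small $\tau$, this forces $\operatorname{vol}(X)=0$.

Countably many of the balls $\{\|x-\bar x\|<\tau\}$ cover all such points $\bar x$. An orbit in $U$ that converges to one of these points eventually enters one of the corresponding null sets $X$. Its starting point thus lies in a countable union of null sets. ∎

## Appendix B: Proof of Proposition III.1

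The hypotheses of Proposition II.1(b) hold almost surely, so it suffices to locate the second-order points. We may assume that $\alpha$ and $N$ exceed large constants. Standard concentration and net estimates can be found in [22].

For $1\le p<2$, the function $\psi$ is odd, increasing and concave on $[0,\infty)$, and $\psi(1)=1$. These facts and direct differentiation give

$$\min(1,t)\,\psi(r)\le\psi(tr)\le\max(1,t)\,\psi(r)\quad(r,t\ge0),\qquad |\psi(r+r')-\psi(r)|\le2|\psi(r')|, \tag{5}$$

$$0<\psi'(r)\le w(r)\le\min\{\kappa,\max(1,|r|^{p-2})\},\qquad|\psi''(r)|\le3w(r)/|r|. \tag{6}$$

Put $g=Ax_\star$ and write $x=x_1x_\star+x_\perp$ with $x_\star^Hx_\perp=0$. The following hold with probability at least $1-Ce^{-cN}$.

* **(E1)** $\|A_S\|^2\le C(N+|S|\log(eM/|S|))$ for every nonempty $S$.
* **(E2)** For every $h$ with $x_\star^Hh$ real, at least $M/2$ of the numbers $\ell_m^\star(h)=\operatorname{Re}(g_m^*a_m^Hh)/|g_m|$ have modulus at least $c\|h\|$.
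* **(E3)** The empirical distribution function of the $|g_m|$ is uniformly within $\alpha^{-1/2}$ of its mean.

Here (E1) is the Gaussian operator-norm bound with a union bound over $S$. The other two follow from the Vapnik–Chervonenkis inequality for slabs and half-lines, since $\ell_m^\star(h)$ has a bounded density for unit $h$.

### A. Reduction to a nondegenerate region

**Lemma B.1.** *There are constants $\delta,t_0,t_1>0$ such that, on (E1)–(E3), every stationary point in $U$ either satisfies $\operatorname{dist}(x,x_\star)\le C\nu$ or lies in*

$$\Omega=\{x:\ t_0<\|x\|<t_1,\ \|x_\perp\|>\delta|x_1|\}.$$

*Proof:* In this proof, $o(1)$ can be made arbitrarily small by taking $\delta,t_0$ small and $\alpha$ large. Let $r^\circ=|z|-|g|$. Stationarity, (5) and the Cauchy–Schwarz inequality give

$$\Big|\sum_m\psi(r_m^\circ)\ell_m(h)\Big|\le CM\psi(\nu)\|h\|\quad\text{for all }h. \tag{7}$$

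First take $h=x/t$ with $t=\|x\|$, and put $b=|Ah|$. The sum in (7) is $\sum_m\psi(tb_m-|g_m|)b_m$. At least $M/4$ indices have both $b_m$ and $|g_m|$ in $[c,C]$.

* If $t\ge t_1$, these indices contribute at least $cM$. The negative terms have total size at most $\sum_m(1+|g_m|)|g_m|/t\le CM/t_1$.
* If $t\le t_0$, these indices contribute at most $-cM$. Positive terms occur only on the $o(1)M$ indices with $|g_m|<t_0b_m$, and they total $o(1)M$ by (E1).

Both cases contradict (7) when $\psi(\nu)$ is small. Hence $t_0<t<t_1$.

Now suppose that $\|x_\perp\|\le\delta|x_1|$. Rotate $x$ so that $x_1>0$, and put $h=x-x_\star$ and $d=\|h\|=\operatorname{dist}(x,x_\star)$. We may assume $d>0$. The vector $k=x_\perp/x_1$ satisfies $\|k\|\le\min(\delta,2d)$. If $\theta_m$ is the angle between $z_m$ and $g_m$, then

$$\ell_m(h)=r_m^\circ+|g_m|(1-\cos\theta_m),\qquad r_m^\circ=\ell_m^\star(h)+|z_m|(1-\cos\theta_m),$$

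$$1-\cos\theta_m\le2\min\{1,|a_m^Hk|^2/|g_m|^2\}.$$

The set $S=\{m:|a_m^Hk|>\sqrt\delta|g_m|\}$ has $o(1)M$ elements, since each has $|g_m|<\delta^{1/4}$ or $|a_m^Hk|>\delta^{3/4}$. The quantity $|g_m|(1-\cos\theta_m)$ is at most $2|a_m^Hk|$ on $S$ and at most $2\sqrt\delta|a_m^Hk|$ off $S$. By (E1), these quantities form a vector of norm $o(1)\sqrt M\,d$.

Off $S$ we also have $|z_m|(1-\cos\theta_m)\le4\sqrt\delta|a_m^Hx_\perp|$. Since $\|x_\perp\|\le d$, (E2) leaves $M/4$ indices with $|r_m^\circ|\ge cd$. Therefore $\sum_m\psi(r_m^\circ)r_m^\circ\ge cMd\,\psi(d)$. By (5), $\|\psi(r^\circ)\|\le C\sqrt M\psi(d)$. Substituting these bounds in (7) yields

$$\psi(d)\le C\psi(\nu).$$

For $p>1$, the ratio $\psi(r)/r^{p-1}$ is nondecreasing, so $d\le C\nu$. For $p=1$, the bound $\psi(d)\le1/2$ forces $d^2\le\epsilon/3$. Then $\kappa d/2\le\psi(d)\le C\kappa\nu$, with the same conclusion. ∎

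### B. The expected cost

Let $F=\mathbb Ef/M$. For $x\in\Omega$, let $V=V_x$ be the complex orthogonal complement of $x$ and $x_\star$. The pair $(z_m,g_m)$ is a uniformly nondegenerate Gaussian vector. Its density, and the first three derivatives of that density with respect to $x$, are bounded by

$$Ce^{-c(|z_m|^2+|g_m|^2)}. \tag{8}$$

**Lemma B.2.** *For $x\in\Omega$, we have $\|\nabla^2F(x)\|\le C$, and $\nabla^2F(x)$ acts on $V$ as a scalar of modulus at most $C\|\nabla F(x)\|$. If $\|\nabla F(x)\|\le c$, then some unit $h_0\in V^\perp$ satisfies $\nabla^2F(x)[h_0]\le-c_1$, where $c_1>0$ is a constant.*

*Proof:* Let $F_0$ denote $F$ for $n=0$. By (8), its first three derivatives are bounded. By (5), noise changes the $m$th term of $f$ by at most $2|\psi(n_m)||z_m|$, apart from a term independent of $x$. The first three derivatives of $F-F_0$ are therefore at most $C\psi(\nu)$. The assertion about $V$ holds because $F$ depends only on $x_1$ and $\|x_\perp\|$.

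It suffices to prove the last assertion for $F_0$. After a phase rotation, $x$ lies on the arc

$$x(\vartheta)=t\big(\sin\vartheta\,x_\star+\cos\vartheta\,x_\perp/\|x_\perp\|\big),\qquad\vartheta\ge0.$$

Put $q=\sin\vartheta$, which is bounded away from one on $\Omega$. Gaussian integration by parts gives

$$\frac{dF_0}{dq}=-\frac t2\,\mathbb E[\psi'(r_m^\circ)\cos\theta_m]=-\frac t2\iint_{a,b>0}\psi'(ta-b)\frac{4ab}{1-q^2}e^{-\frac{a^2+b^2}{1-q^2}}I_1\Big(\frac{2qab}{1-q^2}\Big)da\,db,$$

where the modified Bessel function satisfies $I_1(\xi)\ge\xi/2$. Restrict the integral to $1\le a\le2$ and $ta\le b\le ta+1$. Since $\int_{-1}^0\psi'=1$, we get $dF_0/dq\le-cq$.

Thus the even function $\varphi(\vartheta)=F_0(x(\vartheta))$ satisfies $\varphi'(\vartheta)\le-c\vartheta$ and $\varphi''(0)\le-c$. A small gradient forces $\vartheta$ to be small, and then $\varphi''(\vartheta)\le-c/2$. With $h_0=x'(\vartheta)/t$, the identity $\varphi''=t^2\nabla^2F_0[h_0]-\langle\nabla F_0,x\rangle$ finishes the proof. ∎

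### C. Separating the large curvatures

Define a level $K$ and the excess curvatures $D_i=(\gamma_i-K)_+$ as follows.

* In case (a), $K=\alpha^\lambda$, where $\lambda=\max(2-p,3/5)\in(1/2,2/3)$.
* In case (b), $K=\max(\kappa,\sqrt\alpha)$.

Since $r_m\le|z_m|$, both curvatures of row $m$ are at most $w(r_m)$. Hence all $D_i$ vanish in case (b). In case (a), they vanish on every row with $|r_m|\ge1/\alpha$.

Call row $m$ *regular* if $|n_m|\le1$, $|g_m|>1$ and $|z_m|>|g_m|+2$. On such a row, $r_m=|z_m|-|g_m|-n_m>1$.

**Lemma B.3.** *With probability at least $1-Ce^{-cN}$, the following hold for all $x\in\Omega\cap U$. At least $cM$ rows are regular, at most $\tilde O(N)$ rows have $|r_m|\le1/\alpha$, and*

$$\|\nabla f-M\nabla F\|\le M\eta,\qquad \nabla^2f[h]\le M\nabla^2F[h]+M\eta\|h\|^2+\sum_iD_i\ell_i(h)^2. \tag{9}$$

*Here $\eta=\tilde O(K/\alpha)$ in case (a) and $\eta=\tilde O(\sqrt{K/\alpha})$ in case (b).*

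*Proof:* Let $\hat\gamma_i$ be $\gamma_i$ clipped to $[-K,K]$, and put $\hat H[h]=\sum_i\hat\gamma_i\ell_i(h)^2$. Since $\gamma_i\le\hat\gamma_i+D_i$, it suffices to bound $\hat H$.

Fix $x$ and a unit vector $h$. By (8), $r_m$ has a bounded density. Since $|\psi(r_m)|\le1+|z_m|+|g_m|+2|\psi(n_m)|$, (8) also gives

$$\mathbb E\big[(1+|a_m^Hh|^2)\,\mathbf 1\{|\gamma_{M+m}|>\xi\}\big]\le C(1+\psi(n_m)^2)/\xi^2\qquad(\xi\ge1).$$

Integrating this tail shows that $\mathbb E\hat H[h]\le M\nabla^2F[h]+CM/K$.

Let $\bar v=1+M^{-1}\sum_i\mathbb E\hat\gamma_i^2$. In case (a), (6) and $2\lambda>1$ give $\bar v=\tilde O(K^2/\alpha)$. In case (b), the bound $\mathbb E\psi'(r_m)\le C$ gives $\bar v=\tilde O(K)$. Splitting at $|a_m^Hh|^2=4\log\alpha$ shows that, for $k\ge2$,

$$\mathbb E|\hat\gamma_i\ell_i(h)^2|^k\le k!\,(C\log\alpha)^kK^{k-2}(1+\mathbb E\hat\gamma_i^2).$$

By Bernstein's inequality over the independent rows, $\hat H[h]$ is within $\tilde O(\sqrt{\bar vMN}+KN)$ of its mean, except with probability $\alpha^{-C'N}$. The constant $C'$ can be chosen freely.

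For the gradient, write $\psi(r_m)=\psi(r_m^\circ)+[\psi(r_m)-\psi(r_m^\circ)]$. After multiplication by $\ell_m(h)$, the first term has bounded subexponential norm. The second has subgaussian norm at most $C|\psi(n_m)|$. The deviation is thus $\tilde O(\sqrt{MN})$, with the same failure probability.

With that probability again, Chernoff's bound shows that only $\tilde O(N)$ rows have $\min(|r_m|,|z_m|)\le2/\alpha$. It also shows that $cM$ rows are regular with $|z_m|>|g_m|+3$, since at least half of the $|n_m|$ are at most one.

Take a union bound over an $\alpha^{-10}$-net of $\Omega$ and a $1/4$-net of directions $h$. For a general $x$, let $x'$ be the nearest net point. Let $S$ consist of the rows with

$$|z_m-z_m'|>\alpha^{-9},\quad\text{or}\quad\min(|r_m'|,|z_m'|)\le2/\alpha,\quad\text{or}\quad|\psi(r_m')|>\alpha.$$

Since $\|A\|^2\le CM$ and $\|\psi(r')\|^2\le CM$, we have $|S|=\tilde O(N)$. By (E1), $\|A_S\|^2=\tilde O(N)$. Between $x'$ and $x$, these rows change $\hat H$ by $\tilde O(KN)$ and the gradient by $\tilde O(\sqrt{MN})$.

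Off $S$, (6) shows that the gradient and the clipped Hessian of $z_m\mapsto\rho(|z_m|-y_m)$ are $C\alpha^3$-Lipschitz between $z_m'$ and $z_m$. These rows contribute a change of at most $CM\alpha^{-6}$. The two counts also transfer from $x'$ to $x$, up to $|S|$. ∎

Under either hypothesis, $\eta$ is as small as we wish. In case (b), Lemmas B.2 and B.3 give $\nabla^2f[h_0]\le M(\eta-c_1)<0$ at every stationary point in $\Omega\cap U$. With Lemma B.1, this proves case (b).

### D. Counting second-order points for $p>4/3$

*Step 1: Necessary conditions.* By (E1), $\max_m\|a_m\|^2\le R_0:=CN\log\alpha$. Choose $\Lambda=\tilde O(KN)$ with $\Lambda\ge\max(CM\eta,KR_0)$. For large $\alpha$ we have $\Lambda\le M$. Let $D=\operatorname{diag}(D_i)$, and let $J:V\to\mathbb R^{2M}$ be the map $h\mapsto(\ell_i(h))_i$. Define

$$G=I+\Lambda^{-1}D^{1/2}JJ^TD^{1/2},\qquad\Sigma=D^{1/2}G^{-1}D^{1/2},\qquad\Pi=\prod_i(1+D_i/K).$$

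Suppose that the preceding events hold and that $x\in\Omega$ is a second-order point. Put $b_i=\ell_i(h_0)\mathbf 1\{D_i>0\}$. For every $h\in V$, Lemma B.2 and (9) give

$$0\le\nabla^2f[h_0+h]\le-c_1M/2+\Lambda\|h\|^2+\|D^{1/2}(b+Jh)\|^2.$$

The minimum of the last two terms over $h$ is $b^T\Sigma b$. Only $\tilde O(N)$ rows contribute to $b$, so (E1) gives $\|b\|^2=\tilde O(N)$. Hence

$$\|\Sigma\|>T:=c\alpha/\log^C\alpha. \tag{10}$$

Let $P_V$ denote the orthogonal projection onto $V$. The same lemmas give

$$0\preceq\nabla^2f\preceq\bar H:=\Lambda P_V+CMP_{V^\perp}+\sum_iD_i\ell_i\ell_i^T.$$

The matrix determinant lemma and Hadamard's inequality yield

$$\det\bar H\le\Lambda^{2N-4}(CM)^4\,\Pi,\qquad\det G\le\Pi. \tag{11}$$

These two inequalities use only the bound $\|a_m\|^2\le R_0$.

*Step 2: A counting integral.* Let $\mathcal B(x)$ be the event that $x\in U$, at least $cM$ rows are regular, (10) holds, and $\max_m\|a_m\|^2\le R_0$. These conditions are open in $x$ and invariant under phase rotation. Let $\mathrm v_k$ be the volume of the unit ball in $\mathbb R^k$, and put

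$$\mathcal I_\tau=\frac1{\mathrm v_{2N-1}\tau^{2N-1}}\int_\Omega\Pi(x)\,\mathbf 1_{\mathcal B(x)}\,\mathbf 1\{\|\nabla f(x)\|\le\tau\}\,dx.$$

Near a second-order point $\bar x$ as in Step 1, use the coordinates $e^{j\vartheta}(\bar x+h)$ with $\langle h,j\bar x\rangle=0$. In these coordinates, $\|\nabla f\|=\|\nabla^2f(\bar x)h\|+o(\|h\|)$. The Hessian annihilates $j\bar x$. Its determinant on the orthogonal complement is at most $\det\bar H$, because $\bar H\succeq I$. Since $\Pi$ is continuous, (11) gives

$$\liminf_{\tau\to0}\mathcal I_\tau\ge\frac{2\pi t_0}{\Lambda^{2N-4}(CM)^4}. \tag{12}$$

If the restricted Hessian is singular, the left side is infinite. It remains to bound $\mathbb E\mathcal I_\tau$.

*Step 3: The probability of (10).* Fix $x$ and condition on $(z,g)$, with at least $cM$ regular rows. Then $D$ and $\Pi$ are fixed, and $\|\psi(r)\|^2\ge cM$. The matrix $B=\operatorname{diag}(u^*)A|_V$ is a standard complex Gaussian matrix of size $M\times(N-2)$. Identifying $\mathbb R^{2M}$ with $\mathbb C^M$, we have $J^Tv=B^Hv$. The vector $P_V\nabla f=B^H\psi(r)$ has density at most $(cM)^{-(N-2)}$.

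Introduce an independent vector $v\sim\mathcal N(0,D/(NT))$. Weighting its law by $\exp(-NT\|J^Tv\|^2/(2\Lambda))$ gives $(\det G)^{-1/2}$ times the law $\mathcal N(0,\Sigma/(NT))$. If (10) holds, the latter law has variance above $1/N$ in some direction. It then gives mass at least $C^{-N}$ to $\{\|v\|\ge1\}$. By (11),

$$\mathbf 1_{\mathcal B(x)}\le C^N\,\Pi^{1/2}\;\mathbb E_v\Big[\mathbf 1\{\|v\|\ge1\}\,e^{-NT\|B^Hv\|^2/(2\Lambda)}\Big]. \tag{13}$$

The vector $v$ is supported on rows with $|r_m|<1/\alpha$, where $|\psi(r_m)|\le\alpha^{-1/3}$. These rows carry at most half of $\|\psi(r)\|^2$. Given $v$ and $B^H\psi(r)$, the vector $B^Hv$ is therefore complex Gaussian with covariance at least $\frac12\|v\|^2I$. Taking conditional expectations in (13) gives

$$\Pr\big(\mathcal B(x)\mid z,g,P_V\nabla f\big)\le C^N\,\Pi^{1/2}\Big(\frac{\Lambda}{NT}\Big)^{N-2}. \tag{14}$$

*Step 4: The remaining three coordinates.* Put $\zeta_m=(|z_m|,u_m^*g_m)\in\mathbb R^3$. These vectors are independent and have bounded densities. Testing the gradient against $x$, $x_\star$ and $jx_\star$ shows that $\|\nabla f\|\le\tau$ implies

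$$\Big\|\sum_m\psi(r_m)\zeta_m\Big\|\le C\tau. \tag{15}$$

On the region where row $m$ is regular, the map $\zeta_m\mapsto\psi(r_m)\zeta_m$ preserves rays and is increasing along them. It is thus injective, with Jacobian at least $\psi(r_m)^3\ge1$. Given the other rows, the probability that row $m$ is regular and (15) holds is at most $C\tau^3$.

Write $\Pi=\prod_m\Pi_m$, grouping the two factors of each row. Then $\Pi_m=1$ unless $|r_m|<1/\alpha$; in particular $\Pi_m=1$ on regular rows. When $|r_m|<1/\alpha$, (6) and $\psi(r_m)\le\psi(|z_m|)$ give

$$\Pi_m\le(\alpha|r_m|)^{-\lambda}\max(1,|z_m|^{-\lambda}).$$

Since $3\lambda/2<1$, integrating against (8), first in $g_m$, gives $\mathbb E\Pi_m^{3/2}\le1+C/\alpha$. A union bound over one regular row now yields

$$\mathbb E\big[\Pi^{3/2}\,\mathbf 1\{\text{(15) holds and some row is regular}\}\big]\le M\tau^3C^N. \tag{16}$$

*Step 5: Conclusion.* Combine (14), (16), the density bound for $P_V\nabla f$, and $\operatorname{vol}\Omega\le(C/N)^N$. This bounds $\mathbb E\mathcal I_\tau$ uniformly in $\tau$. By (12) and Fatou's lemma, a second-order point as in Step 1 exists with probability at most

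$$C^NM^5\Big(\frac{\Lambda^3}{MN^2T}\Big)^{N-2}\le\alpha^5\big[\tilde O(\alpha^{3\lambda-2})\big]^{N-2}.$$

Since $\lambda<2/3$, this is at most $e^{-N}$ for large $\alpha$ and $N$. Lemma B.1 completes the proof of case (a). ∎

## Appendix C: Proof of Proposition III.2

Let $R\le1/2$. Say that $x$ is the center of a *well* of radius $R$ and depth $\Delta>0$ if

$$f(x+h)\ge f(x)+\Delta\quad\text{whenever }\|h\|=R\text{ and }\langle h,jx\rangle=0.$$

By phase invariance, $f\ge f(x)+\Delta$ on the boundary of the tube $\{\operatorname{dist}(\cdot,x)<R\}$. So the tube contains a local minimizer. By (3), $f\le f(x^{(k)})$ on the segment from $x^{(k)}$ to $x^{(k+1)}$. Hence an orbit that starts in the tube with $f<f(x)+\Delta$ never leaves it. If $x_\star^Hx=0$, the tube is at distance at least $1/2$ from $x_\star$.

It therefore suffices to find a well whose center is orthogonal to $x_\star$. Subsections A–D treat $1\le p<4/3$. The constant $c_0$ is chosen small, and then $\alpha$ is taken large. Constants $C_\alpha$ may depend on $\alpha$ but not on $N$. Note that $\alpha s\le c_0$, and that $\epsilon\le s^2$ implies

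$$\psi(r)\ge r^{p-1}/\sqrt2\qquad(r\ge s). \tag{17}$$

### A. A planted distribution

Choose $\delta\in(0,1/4)$ such that

$$(2+2\delta)(p-1)<2-p. \tag{18}$$

This is possible because $p<4/3$. Let $\varpi(g_m)=\varpi_0\mathbf 1\{1\le|g_m|\le2\}$, where $\varpi_0\asymp1/\alpha$ is chosen so that $\mathbb E\varpi(g_m)=(2+\delta)/\alpha$.

Take $x$ with $x_\star^Hx=0$ and $\|x\|=t$. Call row $m$ *tight* if $|r_m|\le s$, and define

$$\phi_m=\psi(r_m)u_m\mathbf 1\{|r_m|>s\},\qquad\omega_m=1-\varpi(g_m)+\varpi(g_m)\frac{\mathbf 1\{|r_m|\le s\}}{\Pr(|r_m|\le s\mid g_m)}.$$

Choose $t$ so that

$$\mathbb E[\omega_m\phi_m^*z_m]=0. \tag{19}$$

This expectation is real and continuous in $t$. By (5), it is negative for small $t$ and positive for large $t$, uniformly in large $\alpha$. Thus $t\asymp1$. It follows that $\Pr(|r_m|\le s\mid g_m)\asymp s$ when $1\le|g_m|\le2$, and that $v:=\mathbb E|\phi_m|^2\asymp1$.

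For a small constant $c_3$, let $\sigma=c_3N\psi(s)^2$ and

$$\mathcal L_x=\Big(\prod_m\omega_m\Big)\Big(1+\frac{\|\phi\|^2}{\sigma}\Big)^{N-2}\exp\Big(-\frac{\|P_VA^H\phi\|^2}{\sigma}\Big).$$

Gaussian integration shows that $\mathbb E\mathcal L_x=1$. The law $\mathbb Q_x$ with density $\mathcal L_x$ is generated as follows.

1. Draw a standard Gaussian $A$.
2. Independently for each $m$, with probability $\varpi(g_m)$, *redraw* $z_m$ conditionally on the row being tight.
3. Multiply the component of each column of $A|_V$ along $\phi$ by $(1+\|\phi\|^2/\sigma)^{-1/2}$.

The last step does not affect tight rows, since $\phi$ vanishes there.

Under $\mathbb Q_x$, the law of large numbers gives, with probability tending to one,

$$\#\{\text{tight rows}\}\le(2+2\delta)N,\qquad(1-2\varpi_0)vM\le\|\phi\|^2\le2vM. \tag{20}$$

For the first bound, note that the expected number of tight rows that were not redrawn is at most $CMs\le Cc_0N$. With the same probability, the set $S$ of redrawn rows has at least $(2+\delta/2)N$ elements, and $\|A_S\|\le C\sqrt N$. Steps 2 and 3 change $A$ by at most $C\sqrt N$ in operator norm, so (E1) remains valid.

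The components of $A^H\phi$ along $x$ and $x_\star$ are $o(N)$, by (19) and phase symmetry. Its component in $V$ is Gaussian with covariance at most $\sigma I$. Hence, with probability tending to one,

$$\|A^H\phi\|\le2\sqrt{N\sigma}=2\sqrt{c_3}\,N\psi(s). \tag{21}$$

### B. The planted point is the center of a well

All statements in this subsection hold with $\mathbb Q_x$-probability tending to one. We first show that, for a constant $c_2>0$,

$$\sum_{m\in S}|\ell_m(h)|\ge c_2N\|h\|\qquad\text{whenever }\langle h,jx\rangle=0. \tag{22}$$

The left side is $CN$-Lipschitz in $h$. For $h=h_1x_\star+h_2x/t$ with $h_2$ real,

$$\ell_m(h)=\operatorname{Re}(h_1u_m^*g_m)+h_2|z_m|/t.$$

On $S$, both $|g_m|$ and $|z_m|$ have order one, and $u_m^*g_m$ has uniform phase. The law of large numbers proves (22) on this three-dimensional space. The Lipschitz bound extends it to unit vectors with $\|P_Vh\|\le c$.

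For a fixed unit vector with $\|P_Vh\|>c$, the variables $\ell_m(h)$, $m\in S$, are conditionally independent with bounded densities. Their absolute sum is below $C\xi N$ with probability at most $(C'\xi)^{|S|}$. A $\xi$-net of these vectors has at most $(3/\xi)^{2N}$ points. Since $|S|\ge(2+\delta/2)N$, a small constant $\xi$ proves (22).

Next write $|z_m+a_m^Hh|-|z_m|=\ell_m(h)+\chi_m$, where

$$0\le\chi_m\le\min\{2|a_m^Hh|,\ |a_m^Hh|^2/|z_m|\}.$$

The ratio $b_m=(1+|g_m|)/|z_m|$ satisfies $\mathbb E_{\mathbb Q_x}[(1+|g_m|)^2\mathbf 1\{b_m>b\}]\le C/b^2$ for $b\ge1$. We split the rows according to $b_m$ and use the law of large numbers and (E1).

* For $1\le2^k\le\alpha$, the rows with $2^k<b_m\le2^{k+1}$ form a matrix of squared norm at most $C(N+(k+1)4^{-k}M)$. On these rows, and on those with $b_m\le1$, use the second bound on $\chi_m$.
* The rows with $b_m>\alpha$ form a matrix of squared norm at most $CN$, and on them $\sum(1+|g_m|)^2\le CM/\alpha^2$. Here use the first bound on $\chi_m$.

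Summing gives

$$\sum_m(1+|g_m|)\chi_m\le CM\|h\|^2+CN\alpha^{-1/2}\|h\|. \tag{23}$$

On a row that is not tight, convexity of $\rho$ and $r_m\ge-|g_m|$ show that the cost increases by at least $\psi(r_m)\ell_m(h)-(1+|g_m|)\chi_m$. On a tight row, the bound $\rho(r)\ge\psi(s)(|r|-s)$ shows that it increases by at least $\psi(s)(|\ell_m(h)|-\chi_m-3s)$.

Take $\|h\|=R=18s/c_2$. By (20)–(23),

$$f(x+h)-f(x)\ge NR\Big[\Big(\frac{c_2}2-2\sqrt{c_3}\Big)\psi(s)-C\alpha s-C\alpha^{-1/2}\Big].$$

By (17), $\alpha s=c_0s^{p-1}\le\sqrt2c_0\psi(s)$. Also $\alpha^{-1/2}/\psi(s)\to0$ as $\alpha\to\infty$, because $p<4/3$. For small $c_3,c_0$ and large $\alpha$, the point $x$ is thus the center of a well of depth $c_2R\psi(s)N/4$.

### C. The second moment

Let $\mathcal G_x$ be the event that $x$ is the center of such a well, (20) holds, and $\|A\|\le C\sqrt M$. Let $Z$ be the average of $\mathcal L_x\mathbf 1_{\mathcal G_x}$ over the sphere $\{x_\star^Hx=0,\ \|x\|=t\}$. We have shown that $\mathbb EZ\to1$. We now prove

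$$\mathbb EZ^2\le C_\alpha N. \tag{24}$$

For independent points $x,x'$ on this sphere, put $q=|x^Hx'|/t^2$ and $\theta=\sqrt{1-q^2}$. The variable $\theta^2$ has density $(N-2)\theta^{2(N-3)}$. By phase invariance, we may assume $x^Hx'\ge0$. Primes denote quantities at $x'$. Define

$$Y=\prod_m\omega_m\omega_m',\qquad\Gamma=1-\frac{|\phi^H\phi'|^2}{(\sigma+\|\phi\|^2)(\sigma+\|\phi'\|^2)}.$$

In $\mathcal L_x\mathcal L_{x'}$, replace both projections by the projection onto the complement of $x,x',x_\star$. This can only increase the product. Integrating over that complement gives

$$\mathbb E[\mathcal L_x\mathcal L_{x'}\mathbf 1_{\mathcal G_x\cap\mathcal G_{x'}}]\le C_\alpha\,\mathbb E[Y\Gamma^{-(N-3)}\mathbf 1_{\mathcal E}],$$

where $\mathcal E$ is the event that (20) holds at both points. So (24) follows if, for all $\theta$,

$$\theta^{2(N-3)}\,\mathbb E[Y\Gamma^{-(N-3)}\mathbf 1_{\mathcal E}]\le C_\alpha. \tag{25}$$

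We need two preliminary bounds. First, on $\mathcal E$,

$$\Gamma\ge cs^{2p-2}/\alpha,\qquad Y\le\alpha^{CN}. \tag{26}$$

Events of probability at most $Ce^{-cN\log^2\alpha}$ can therefore be ignored.

Second, the joint density of $(|z_m|,|z_m'|)$ at $(ta,ta')$, divided by the product of its marginals, is

$$\theta^{-2}e^{-q^2(a^2+a'^2)/\theta^2}I_0(2qaa'/\theta^2).$$

For $a,a'\asymp1$, this is at most $1+Cq^2/\theta$. To see this, use Taylor expansion for $q\le1/2$ and $I_0(\xi)\le Ce^\xi/\sqrt\xi$ otherwise. Hence $\mathbb E\omega_m\omega_m'\le1+Cq^2/(\alpha^2\theta)$, and

$$\mathbb EY\le\exp\big(CNq^2/(\alpha\theta)\big). \tag{27}$$

Let $\theta_0$ be a small constant and $\theta_1=\alpha^{-1}\log^2\alpha$.

*Case 1: $\theta\le\theta_1$.* Put $\bar\theta=\max(\theta,s)$ and $\xi=\min(1,\alpha\bar\theta)$. When $1\le|g_m|\le2$, the conditional probability that row $m$ is tight at both points is at most $Cs^2/\bar\theta$. Expanding $\omega_m\omega_m'$ gives

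$$\mathbb E\big[\omega_m\omega_m'\,\xi^{\mathbf 1\{m\text{ is tight at both}\}}\big]\le1+\frac{C\xi}{\alpha^2\bar\theta}\le1+\frac C\alpha .$$

By (20), $\mathbb E[Y\mathbf 1_{\mathcal E}]\le C^N\xi^{-(2+2\delta)N}$. We also have $\bar\theta\le\xi\theta_1$ and $\xi\ge\alpha s$. With (26), the left side of (25) is at most

$$C_\alpha\big[C\alpha^{-1}(\log^4\alpha)\,(\alpha s)^{-2\delta}s^{2-2p}\big]^N. \tag{28}$$

The power of $\alpha$ in the bracket is $-1+(2+2\delta)(p-1)/(2-p)$. It is negative by (18), which proves (25).

*Case 2: $\theta_1\le\theta\le\theta_0$.* Write $z_m'=qz_m+\theta t\xi_m$, where $\xi_m$ is an independent standard complex Gaussian. Each of the two events

$$\{r_m\ge\theta,\ \ \pm r_m'\ge\theta,\ \ |\angle(u_m^*u_m')|\le\pi/4\}$$

has probability at least $c\theta$. Indeed, it suffices that $1\le|g_m|\le2$, that $\theta\le r_m\le2\theta$, and that $u_m^*\xi_m$ lies in the unit disc around $\pm C$. Outside an event of probability $2e^{-cM\theta}$, which can be ignored, each occurs on at least $cM\theta$ rows.

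For any $\beta\in\mathbb C$, one of these two classes has $|\phi_m'-\beta\phi_m|\ge\psi(\theta)/\sqrt2$ on all its rows. The class is chosen by the sign of $\operatorname{Re}\beta$. By (17),

$$\Gamma\ge\min_\beta\frac{\|\phi'-\beta\phi\|^2}{\|\phi'\|^2}\ge c\theta^{2p-1}\ge2\theta^2$$

when $\theta_0$ is small. By (27), $\mathbb EY\le2^N$. This proves (25).

*Case 3: $\theta\ge\theta_0$.* Given $g_m$, the function $\phi_m$ is odd in $z_m$. Its Hermite expansion gives

$$\mathbb E[\phi_m^*\phi_m'\mid g_m]=\sum_{k\text{ odd}}q^kv_k(g_m),\qquad v_k\ge0,\quad\mathbb E\sum_kv_k=v.$$

The component of degree one is a real multiple of $z_m$. When $1\le|g_m|\le2$, each of the events $u_m^*\phi_m\ge1$ and $u_m^*\phi_m\le-1/2$ has probability at least $c$. Hence $\mathbb E\sum_{k\ge3}v_k\ge c$. Since $\omega_m\phi_m=(1-\varpi(g_m))\phi_m$, there is a constant $c_4\in(0,1/4)$ with

$$0\le\mathbb E[\omega_m\omega_m'\phi_m^*\phi_m']\le(1-2c_4)qv.$$

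The Hermite expansion of $\omega_m$ likewise gives $\mathbb E\omega_m\omega_m'\ge1$.

Under the law with density $Y/\mathbb EY$, the variables $\phi_m^*\phi_m'$ are therefore independent, with common mean in $[0,(1-2c_4)qv]$. Their subexponential norms are bounded, since $\omega_m\omega_m'\le1$ wherever they are nonzero. Let $X$ be the modulus of the deviation of their average from its mean. For large $\alpha$, (20) gives

$$\sqrt{1-\Gamma}\le(1-c_4)q+CX,\qquad\text{so}\qquad\Gamma\ge\theta^2+c_4q^2-CX^2.$$

For $X\le c$, it follows that $\Gamma\ge\theta^2\exp(c_4q^2/2-CX^2)$.

By Bernstein's inequality under this law, $\Pr(X>\xi)\le4e^{-cM\xi^2}$ for $\xi\le c$. So the event $X>c$ is negligible, by (26) and (27). Moreover, $e^{CNX^2}\mathbf 1\{X\le c\}$ has bounded expectation when $\alpha$ is large. Apart from the negligible term, the left side of (25) is at most

$$C\exp\big(CNq^2/(\alpha\theta_0)-c_4(N-3)q^2/2\big)\le C.$$

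This completes the proof of (24).

### D. Amplifying the probability

By the Cauchy–Schwarz inequality, $\Pr(Z>0)\ge1/(C_\alpha N)$. Gaussian concentration then shows that, with probability tending to one, $A$ is within Frobenius distance $N^{1/4}$ of a matrix $A'$ for which $Z>0$.

The cost built from $A'$ and $y'=|A'x_\star|$ has a well whose depth is a fixed positive multiple of $N$. Also $\|A'\|\le C\sqrt M$. Since $|\psi(r)|\le1+|r|$, the two costs differ on $\{\|x\|\le t+1\}$ by at most

$$C\sqrt M\,\|A-A'\|_F=o(N).$$

The well therefore persists for $A$. This proves the proposition for $1\le p<4/3$.

### E. The case $0<p<1$

Use the same construction with $t=1$, $\delta=(1-p)/10$ and $\phi=0$, and drop the condition on $\|\phi\|$ from (20). Then $\mathcal L_x=\prod_m\omega_m$ and $\Gamma=1$.

For $\theta\le\theta_1$, the bracket in (28) is replaced by a quantity at most

$$C\alpha^{-2}(\log^4\alpha)\,s^{-2\delta}=C\alpha^{-1}\log^4\alpha<1.$$

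For $\theta\ge\theta_1$, (25) follows from (27) and $\theta^2\le e^{-q^2}$. Thus (24) holds. Subsection D also applies, because $\psi$ is bounded for fixed $\epsilon$. It remains to check that the planted point is the center of a well.

We may use $(r^2+\epsilon)^{p/2}$ as the cost of a row. Put $\Delta_m=\ell_m(h)+\chi_m$ and $\|h\|=R=C_1s$. The proof of (22) is unchanged, and $\sum_S\chi_m\le CNR^2$. Hence, for large $\alpha$,

$$\sum_S|\Delta_m|\ge c_2NR/2,\qquad\sum_S\Delta_m^2\le CNR^2.$$

Hölder's inequality gives $\sum_S|\Delta_m|^p\ge cNR^p$. The cost of each tight row increases by at least $|\Delta_m|^p-3s^p$. For a large constant $C_1$, the tight rows together gain at least $Ns^p$.

Every other row loses at most $|r_m|^{p-1}|\Delta_m|$. On these rows,

$$|r_m|^{2p-2}\le s^{3(p-1)/2}|r_m|^{(p-1)/2},$$

and the last factor, restricted to them, has bounded expectation. By the Cauchy–Schwarz inequality and the law of large numbers, their total loss is at most

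$$CMR\,s^{3(p-1)/4}\le CNs^p\alpha^{-1/4}.$$

For large $\alpha$, the well has depth at least $Ns^p/2$. This completes the proof of Proposition III.2. ∎
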